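\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\GG{\mathbb{G}}
\def\RR{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\begin{document}
\title{A Sharp Logarithmic Mixing Threshold for the Block Bootstrap of Stationary Empirical Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that the classical empirical process of a stationary sequence has a continuous Gaussian limit and that its supremum has bounded moments of order $q>2$. We find the exact mixing rate that then guarantees consistency, in probability, of the moving block bootstrap with block lengths $b_n\to\infty$, $b_n\le n^{1-\varepsilon}$. We construct a sequence with $\beta_n=O((\log n)^{-q/(q-2)})$ for which every such choice of block lengths fails. We also prove that every such choice succeeds if $\alpha_n=o((\log n)^{-q/(q-2)})$. The same threshold holds for the process indexed by functions of bounded variation.\\

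\noindent{\bf Running title}: A mixing threshold for the block bootstrap\newline
{\bf MSC2020 Subject classification}: Primary 60F17, 62G09; secondary 60G10.
\end{abstract}

\section{Introduction}

Let $\{X_i\}$ be a strictly stationary sequence of real random variables with law $P$ and distribution function $F$, and let
\[
\GG_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\{1_{(-\infty,t]}(X_i)-F(t)\},\qquad t\in\RR .
\]
Radulovi\'c and Wegkamp (2017) prove two transfer theorems that need no assumption on the type of dependence. Their Theorem 1 passes from weak convergence of $\GG_n$ to that of $\int g\,{\rm d}\GG_n$, uniformly over functions $g$ with a common bound on their variation. Their Theorem 6 does the same for a bootstrap process $\GG_n^*$, but takes the convergence of $\GG_n^*$ as a new hypothesis. We ask how far this hypothesis can be replaced by information on $\GG_n$, when $\GG_n^*$ comes from the moving block bootstrap of K\"unsch (1989) and Liu and Singh (1992).

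One might hope that no mixing rate is needed. For independent data, the Donsker property is equivalent to its bootstrap version (Gin\'e and Zinn, 1990). For the mean of an $\alpha$-mixing sequence, the central limit theorem with convergent variances implies the block bootstrap central limit theorem, however slow the mixing; see Radulovi\'c (1996a) and Tewes, Nordman and Politis (2017). Subsampling in function spaces needs no rate either (Politis, Romano and Wolf, 1999).

For $\GG_n^*$ much less is available. The sufficient conditions on $\alpha$- or $\beta$-mixing coefficients that we know of all require at least summability; see B\"uhlmann (1994), Naik-Nimbalkar and Rajarshi (1994), Radulovi\'c (1996b, 1998) and Peligrad (1998). The failures found by Lahiri (1993) and Tewes (2016) concern long-range dependent data and already occur in dimension one.\\

We assume that $\GG_n$ has a continuous Gaussian limit and that $\sup_t|\GG_n(t)|$ is bounded in $L_q$ for some $q>2$. For block lengths $b_n\to\infty$ with $b_n\le n^{1-\varepsilon}$, we show that the critical mixing rate is
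\[
(\log n)^{-q/(q-2)} .
\]
At this rate one sequence defeats all such block lengths, although the bootstrap is consistent for each fixed function of bounded variation. At any faster rate the bootstrap is consistent. The example is $\beta$-mixing and the positive result needs only $\alpha$-mixing, so the two notions have the same threshold.

Section 2 states the results and Section 3 constructs the example. Section 4 contains the proofs, including two inequalities for slowly mixing sequences (Lemmas 7 and 8). A standard Gaussian approximation is recalled in the appendix.

\section{Main results}

We write $\|\cdot\|$ for the supremum norm. The strong mixing and absolute regularity coefficients between $\sigma(X_i,\,i\le0)$ and $\sigma(X_i,\,i\ge n)$ are denoted by $\alpha_n$ and $\beta_n$; recall that $\alpha_n\le\beta_n$. Throughout,
\[
q>2,\qquad \gamma_q=\frac q{q-2}.
\]
Our assumptions on $\GG_n$ are the following.
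\begin{itemize}
\item[A1:] $\GG_n$ converges weakly in $\ell^\infty(\RR)$ to a centered Gaussian process $\ZZ$ whose paths are uniformly continuous for the distance $|F(s)-F(t)|$.
\item[A2:] $\sup_n\EE\|\GG_n\|^q<\infty$.
\end{itemize}
Block lengths $b=b_n$ are called {\em admissible} if $b_n\to\infty$ and $b_n\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$ and all large $n$. Put $n'=n-b+1$, $k=\lfloor n/b\rfloor$ and $m=kb$. Draw $I_1,\dots,I_k$ independently and uniformly from $\{1,\dots,n'\}$. Let $F_m^*$ be the empirical distribution function of the $m$ values $X_{I_l+v}$, $1\le l\le k$, $0\le v<b$, and let $\widehat F_n$ be that of $X_1,\dots,X_n$. Then
\[
\GG_n^*=\sqrt m\,(F_m^*-\widehat F_n).
\]
The symbols $\PP^*$ and $\EE^*$ refer to the resampling, given the data, while $O_P$ and $o_P$ refer to the joint law. The bootstrap is {\em consistent} if the bounded Lipschitz distance between the conditional law of $\GG_n^*$ and the law of $\ZZ$ tends to zero in probability. Finally, $BV_T'$ is the class of right-continuous functions whose supremum norm and total variation are at most $T$.

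\begin{theorem}
Let $0<\gamma\le\gamma_q$. There is a stationary sequence of uniform variables on $[0,1]$ that satisfies A1, A2 and $\beta_n=O((\log n)^{-\gamma})$, and has the following properties for every admissible $\{b_n\}$.
\begin{enumerate}
\item For each fixed $g\in BV_T'$, the bootstrap of $\int g\,{\rm d}\GG_n$ is consistent.
\item For some $c>0$,
\[
\PP^*\left\{\|\GG_n^*\|\ge c\,(\log b_n)^{(1-\gamma/\gamma_q)/2}\right\}\to1\quad\text{in probability}.
\]
In particular, the bootstrap of $\GG_n$ is not consistent along any subsequence.
\end{enumerate}
\end{theorem}

For $\gamma<\gamma_q$, the bootstrap critical values of the Kolmogorov--Smirnov statistic therefore tend to infinity, while the statistic itself converges in law. The next theorem shows that the mixing rate in Theorem 1 cannot be improved, and that for $\gamma>1$ the speed of divergence cannot be improved either.

\begin{theorem}
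Assume A1 and A2, with $F$ arbitrary, and let $\{b_n\}$ be admissible.
\begin{enumerate}
\item If $\alpha_n=o((\log n)^{-\gamma_q})$, then the bootstrap of $\GG_n$ is consistent.
\item If $\alpha_n=O((\log n)^{-\gamma})$ with $1<\gamma\le\gamma_q$, then
$\|\GG_n^*\|=O_P\big((\log b_n)^{(1-\gamma/\gamma_q)/2}\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume A1, A2 and $\alpha_n=o((\log n)^{-\gamma_q})$, and let $\{b_n\}$ be admissible. Then the bootstrap of $\{\int g\,{\rm d}\GG_n,\ g\in BV_T'\}$ is consistent in $\ell^\infty(BV_T')$ for every $T>0$. This is false if $o$ is replaced by $O$.
\end{corollary}
\begin{proof}
As in Radulovi\'c and Wegkamp (2017), integration by parts gives $\int g\,{\rm d}y=-\int y(t^-)\,{\rm d}g(t)$ for $y=\GG_n$ and $y=\GG_n^*$. The right side is $T$-Lipschitz in $y$, uniformly in $g\in BV_T'$, so the first claim follows from Theorem 2. The supremum of $|\int g\,{\rm d}y|$ over the functions $g=T1_{[t,\infty)}$ equals $T\|y\|$, so the second follows from Theorem 1 with $\gamma=\gamma_q$.
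\end{proof}

\paragraph{Remark.}
Since $\gamma_q\to\infty$ as $q\downarrow2$, no rate $(\log n)^{-\gamma}$ suffices if A2 is weakened to uniform integrability of $\|\GG_n\|^2$. If A2 holds for all $q$, then every $\gamma>1$ suffices. Theorem 2 assumes A1 and A2 and gives convergence in probability, so it does not contain almost sure results such as that of Peligrad (1998). We make no claim about block lengths $b_n=n^{1-o(1)}$.

\section{The example}

We perturb independent uniform variables during rare episodes. The perturbation sums to zero over each episode, so it disappears from the limit of $\GG_n$. On a window inside an episode it has many uncorrelated coordinates, all bounded by a common constant. The bootstrap adds up independent windows and makes these coordinates Gaussian. Their maximum then gains a factor of order $\sqrt{\log b}$.

Rare cancelling perturbations are a familiar source of counterexamples under mixing; see Herrndorf (1983) and Giraudo and Voln\'y (2014). Our building block is the L\'evy--Ciesielski series with random signs in place of Gaussian coefficients. Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

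Let $\ell<L$ be powers of two. For a dyadic interval $Q\subseteq\{0,\dots,L-1\}$, let $h_Q$ equal $|Q|^{-1/2}$ on the left half of $Q$, $-|Q|^{-1/2}$ on the right half, and zero at all other integers. Sums over $Q$ run over the dyadic intervals with $\ell<|Q|\le L$.

\begin{lemma}
For every interval $I$ of integers,
\[
\sum_Q|\langle h_Q,1_I\rangle|\le C\min\big(\sqrt{|I|},\,\sqrt L,\,|I|/\sqrt\ell\big).
\]
If $I\subseteq[0,L)$ and $8\ell\le|I|\le L/4$, then $\sum_Q\langle h_Q,1_I\rangle^2\ge|I|/2$.
\end{lemma}
\begin{proof}
At most two intervals $Q$ of each length contribute to the first sum, each at most $\min(|Q|,|I|)|Q|^{-1/2}$. Summing over the lengths gives the first claim. The $h_Q$ and the constant $L^{-1/2}$ form an orthonormal basis of the vectors that are constant on dyadic intervals of length $\ell$. The projection of $1_I$ on this space has squared norm at least $|I|-2\ell$. Hence the second sum is at least $|I|-2\ell-|I|^2/L$.
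\end{proof}

For $j\ge j_0\ge16$, let $J(j)$ be the largest power of two not exceeding $j$, and set
\[
L_j=2^j,\quad \ell_j=2^{\lfloor j/4\rfloor},\quad N_j=2^{J(j)/16},\quad p_j=j^{-1-\gamma},\quad A_j=j^{\gamma/q}.
\]
To each integer time $s$ attach the following variables, all independent:
\begin{itemize}
\item[-] a uniform variable $U_s$ on $[0,1]$;
\item[-] Bernoulli variables $B_{j,s}$ with mean $p_j/L_j$, for $j\ge j_0$;
\item[-] symmetric signs $\theta_{j,s,r,Q}$, for $j\ge j_0$, $1\le r\le N_j$, and $Q$ as above with $(\ell,L)=(\ell_j,L_j)$.
\end{itemize}
Call $[s,s+L_j)$ a {\em $j$-episode} if $B_{j,s}=1$ and $B_{j,s'}=0$ for $s-L_j<s'<s$. For fixed $j$ the episodes are disjoint. A given $s$ starts one with probability between $p_j/(2L_j)$ and $p_j/L_j$. Put
\[
\eta_{j,r}(i)=\sum_Q\theta_{j,s,r,Q}\,h_Q(i-s)
\]
if $i$ lies in the $j$-episode starting at $s$, and $\eta_{j,r}(i)=0$ if $i$ lies in no $j$-episode.

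Let $\Lambda_{j,r}$ be the symmetric tent function of height one on $[(r-1)/N_j,r/N_j]$, and define
\[
F_i(t)=t+\sum_{j\ge j_0}A_j\sum_{r=1}^{N_j}\eta_{j,r}(i)\Lambda_{j,r}(t),\qquad 0\le t\le1 .
\]
By Lemma 4 with $|I|=1$, the $j$th term has slope at most $CA_jN_j\ell_j^{-1/2}\le CA_j2^{-j/16}$. Choose $j_0$ so that these bounds sum to at most $1/2$. Then $F_i$ is a distribution function with density in $[1/2,3/2]$, and we set
\[
X_i=F_i^{-1}(U_i).
\]
This sequence is stationary. Its marginal is uniform because $\EE F_i(t)=t$. Given all the $F_i$, the $X_i$ are independent with distribution functions $F_i$. We decompose
\begin{equation}\label{dec}
\GG_n=\GG_n^0+D_n,\qquad D_n(t)=n^{-1/2}\sum_{i=1}^n\{F_i(t)-t\}.
\end{equation}

\begin{lemma}
The sequence $\{X_i\}$ satisfies A1, A2 and $\beta_n=O((\log n)^{-\gamma})$. Moreover, $\EE\|D_n\|^2\le C(\log n)^{-\gamma/\gamma_q}$ for $n\ge2$.
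\end{lemma}
\begin{proof}
Construct $\widetilde X_i$ like $X_i$, after replacing every $B_{j,s}$ with $s\le0$ by zero. Then $\{\widetilde X_i\}_{i\ge n}$ is independent of $\{X_i\}_{i\le0}$. It equals $\{X_i\}_{i\ge n}$ unless $B_{j,s}=1$ for some $j$ and some $s$ with $n-2L_j<s\le0$. The coefficient $\beta_n$ is at most twice the probability of this event, so
\[
\beta_n\le4\sum_{j:\,2L_j>n}p_j=O((\log n)^{-\gamma}).
\]

An episode contained in $[1,n]$ contributes nothing to $D_n$. Let $\chi_j$ indicate that $1$ or $n$ lies in a $j$-episode. The $\chi_j$ are independent and $\EE\chi_j\le2p_j$. The tents of one level do not overlap, so Lemma 4 gives
\[
\|D_n\|\le C\sum_jA_jw_j\chi_j,\qquad w_j=\min\big(1,\sqrt{L_j/n},\sqrt{n/\ell_j}\big).
\]
The $w_j$ with $j$ outside $[\frac12\log_2n,\,8\log_2n]$ sum to $O(n^{-1/4})$. Hence $\sum_jp_j(A_jw_j)^u\le C(\log n)^{-\gamma(1-u/q)}$ for $1\le u\le q$. Rosenthal's inequality for independent nonnegative variables, $\EE(\sum V_j)^u\le C\sum\EE V_j^u+C(\sum\EE V_j)^u$, now yields
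\[
\EE\|D_n\|^u\le C(\log n)^{-\gamma(1-u/q)},\qquad 1\le u\le q .
\]
Taking $u=2$ and $u=q$ gives the last claim and reduces A1 and A2 to the same statements for $\GG_n^0$.

Given the $F_i$, the process $\GG_n^0$ is a normalized sum of independent, centered and bounded terms. Its conditional covariance $n^{-1}\sum_i\{F_i(s\wedge t)-F_i(s)F_i(t)\}$ converges almost surely to a constant, by the ergodic theorem. So its marginals have centered Gaussian limits. The densities are at most $3/2$, and Rosenthal's inequality gives
\[
\EE|\GG_n^0(t)-\GG_n^0(s)|^q\le C|t-s|^{q/2}\qquad\text{for }|t-s|\ge1/n .
\]
As $q/2>1$, Kolmogorov's criterion shows that the linear interpolation of $\GG_n^0$ on the grid $\{i/n\}$ is tight in $C[0,1]$, with supremum bounded in $L_q$. Finally, $\GG_n^0(t)+\frac32\sqrt n\,t$ is nondecreasing. Hence the interpolation error is at most twice the largest increment between adjacent grid points, plus $Cn^{-1/2}$. This proves A1 and A2.
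\end{proof}

\section{Proofs for Theorem 1 and Theorem 2}

Throughout, $\{b_n\}$ is admissible and $n$ is large, so that
\[
n\ge b^{1+\varepsilon},\qquad k\ge b^\varepsilon-1,\qquad n'\ge n/2 .
\]
The c\`adl\`ag functions vanishing at $\pm\infty$ form a closed subspace of $\ell^\infty(\RR)$. It contains $\GG_n$, and therefore $\ZZ$ almost surely. For $y$ in this subspace and a step function $f$, define $y(f)$ by linearity from $y(1_{(-\infty,t]})=y(t)$, $y(1_{(-\infty,t)})=y(t^-)$ and $y(1)=0$. For $f\in BV_T'$ put $y(f)=-\int y(t^-)\,{\rm d}f(t)$. We abbreviate $y(1_H)$ to $y(H)$. Set
\[
Y_i=\frac1{\sqrt b}\sum_{u=i}^{i+b-1}(1\{X_u\le\cdot\}-F),\qquad
\bar Y=\frac1{n'}\sum_{i=1}^{n'}Y_i,\qquad
S^*=\frac1{\sqrt k}\sum_{l=1}^k(Y_{I_l}-\bar Y),
\]
and write $|Y(f)|_n^2=(n')^{-1}\sum_{i\le n'}Y_i(f)^2$. Given the data, let $\widehat Z$ be a centered Gaussian process with the covariance of $S^*$. Thus
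\[
\EE^*\widehat Z(f)^2=|Y(f)|_n^2-\bar Y(f)^2 .
\]
The next lemma collects standard facts. Part (b) is a version of the theorem of Radulovi\'c (1996a).

\begin{lemma}
Assume A1, A2 and $\alpha_n\to0$.
\begin{itemize}
\item[(a)] $\GG_n^*-S^*=\sqrt k\,\bar Y-\sqrt{m/n}\,\GG_n$ is $o_P(1)$ in norm. In particular, $\|\bar Y\|=O_P(k^{-1/2})$.
\item[(b)] If $f$ is a fixed step function or element of $BV_T'$, the conditional law of $S^*(f)$ converges in probability to the law of $\ZZ(f)$.
\item[(c)] Let $f_1,\dots,f_d$ be step functions, possibly depending on $n$, with $\log d=O(\log b)$ and $|y(f_r)|\le2\|y\|$ for all $y$. If the first three derivatives of $h_n:\RR\to\RR$ are uniformly bounded, then
\[
\EE^*h_n\big(\max_r|S^*(f_r)|\big)-\EE^*h_n\big(\max_r|\widehat Z(f_r)|\big)=o_P(1).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The function $\sqrt k\,\bar Y$ equals $\sqrt m/n'$ times the average, over $0\le v<b$, of the sums $\sum_{u=1+v}^{n'+v}(1\{X_u\le\cdot\}-F)$. Each of these differs from $\sqrt n\,\GG_n$ by two sums of fewer than $b$ consecutive terms. By A2, the difference in (a) has expected norm $O(\sqrt{b/n})$.

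(b) By A1 and A2, the variables $\GG_n(f)^2$ are uniformly integrable and $\EE\GG_n(f)^2\to\EE\ZZ(f)^2$. For fixed $K$, the average of the variables $Y_i(f)^2\wedge K$ has variance at most $CK^2(b/n'+\alpha_b)\to0$. Hence $|Y(f)|_n^2\to\EE\ZZ(f)^2$ in probability. By A2, $\EE^*\|Y_{I_1}-\bar Y\|^q=O_P(1)$, so Lyapunov's theorem applies.

(c) Apply Lemma A conditionally, with $s=\min(q,3)$ and $\lambda=(\log b)^2$.
\end{proof}

\subsection*{Proof of Theorem 1.}

Take the sequence of Section 3. By Lemmas 5 and 6, only the second assertion remains. Put $\sigma^2=(\log b)^{-\gamma/\gamma_q}$.

Consider the levels $j$ with $4b\le L_j\le b^{1+\varepsilon/2}$. They satisfy $8\ell_j\le b$, and $N_j$ takes at most two values on them. So there is a set $\mathcal J$ of at least $c\log b$ such levels with a common value $N_j=N\ge b^{1/32}$, and
\begin{equation}\label{mass}
\sum_{j\in\mathcal J}p_jA_j^2\ge c\sigma^2 .
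\end{equation}
Let $d=\lfloor b^{\varepsilon/100}\rfloor$. For $r\le d$, let $f_r$ be the step function with bounded support such that
\[
y(f_r)=y\Big(\frac{r-1/2}N\Big)-\frac12y\Big(\frac{r-1}N\Big)-\frac12y\Big(\frac rN\Big).
\]
Then $\Lambda_{j,r'}(f_r)=1\{r=r'\}$ for $j\in\mathcal J$.

Split $Y_i=Y_i^0+Y_i^1$ as in (\ref{dec}), so that $Y_i^1$ has the law of $D_b$. The function $f_r$ is bounded by $1/2$ and vanishes outside an interval of length $1/N$. By conditional independence,
\begin{equation}\label{noise}
\EE\sum_{r\le d}|Y^0(f_r)|_n^2\le Cd/N=o(\sigma^2).
\end{equation}
Together with Lemma 5, this gives
\begin{equation}\label{maxvar}
\max_{r\le d}\EE^*\widehat Z(f_r)^2=O_P(\sigma^2).
\end{equation}

We next show that the variables $\widehat Z(f_r)$ are well separated. For $j\in\mathcal J$, the number of $j$-episodes contained in $[1,n]$ has mean at least $np_j/(4L_j)\ge b^{\varepsilon/2}p_j/4$. Its variance is at most its mean, because the events that $s$ and $s'\ne s$ start an episode are disjoint if $|s-s'|<L_j$ and independent otherwise. Let $\Omega_n$ be the event that this number is at least $np_j/(8L_j)$ for all $j\in\mathcal J$. By Chebyshev's inequality, $\PP(\Omega_n)\to1$.

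Fix $r\ne r'$. Condition on all $B_{j,s}$ and on the signs of the levels outside $\mathcal J$. Then
\[
(n')^{-1/2}\big(Y_i^1(f_r-f_{r'})\big)_{i\le n'}=M\theta+w .
\]
Here $w$ is a fixed vector, and $\theta$ lists the signs with index $r$ or $r'$ of the $j$-episodes, $j\in\mathcal J$, that meet $[1,n]$. The columns of $M$ are
\[
\pm A_j(bn')^{-1/2}\big(\langle h_Q(\cdot-s),1_{[i,i+b)}\rangle\big)_{i\le n'} .
\]
For fixed $j$ the vectors $h_Q(\cdot-s)$ are orthonormal, and forming moving sums of length $b$ is an operator of norm at most $b$ on $\ell^2$. Hence
\[
\|M\|_{\rm op}^2\le\frac{2b}{n'}\sum_{j\in\mathcal J}A_j^2\le b^{-\varepsilon}(\log b)^C .
\]
Each $j$-episode contains at least $L_j/2$ windows $[i,i+b)$. By Lemma 4 and (\ref{mass}), the Hilbert--Schmidt norm satisfies, on $\Omega_n$,
\[
\Sigma:=\|M\|_{\rm HS}^2\ge2\sum_{j\in\mathcal J}\frac{A_j^2}{bn'}\cdot\frac{np_j}{8L_j}\cdot\frac{L_j}2\cdot\frac b2\ge c\sigma^2 .
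\]
Let $e$ be a unit vector whose span contains $w$. Then $\|M\theta+w\|_2^2\ge\|M\theta\|_2^2-\langle e,M\theta\rangle^2$. The first term on the right has mean $\Sigma$ and variance at most $2\|M^\top M\|_{\rm HS}^2\le2\|M\|_{\rm op}^2\Sigma$. The second has mean at most $\|M\|_{\rm op}^2$. So the conditional probability that $\|M\theta+w\|_2^2<\Sigma/4$ is at most $12\|M\|_{\rm op}^2/\Sigma$, which is at most $b^{-\varepsilon}(\log b)^C$ on $\Omega_n$.

Take a union bound over the at most $b^{\varepsilon/50}$ pairs, and use (\ref{noise}) and Lemma 6(a). With probability tending to one,
\[
\min_{r\ne r'}\EE^*\{\widehat Z(f_r)-\widehat Z(f_{r'})\}^2\ge c\sigma^2 .
\]
On this event, Sudakov's minoration gives $\EE^*\max_r|\widehat Z(f_r)|\ge4a_n$, where $a_n=c_1\sigma\sqrt{\log b}$ and $c_1>0$ is a constant. The variance of this maximum is at most the left side of (\ref{maxvar}), by the Gaussian Poincar\'e inequality. Therefore $\PP^*\{\max_r|\widehat Z(f_r)|\ge3a_n\}\to1$ in probability.

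Since $\gamma\le\gamma_q$, we have $a_n\ge c_1$. We may thus apply Lemma 6(c) to a function $h_n$ that increases from $0$ to $1$ on $[2a_n,3a_n]$. As $|S^*(f_r)|\le2\|S^*\|$, we obtain $\PP^*\{\|S^*\|\ge a_n\}\to1$ in probability. Lemma 6(a) gives the stated bound.

Finally, a tight centered Gaussian law gives positive mass to every ball around zero. So $\PP\{\|\ZZ\|<c\}>0$, and the portmanteau theorem excludes consistency along any subsequence.\ \rule{0.5em}{0.5em}

\subsection*{Two inequalities for slowly mixing sequences.}

In the example, variances at the scale of one block exceed their limits. The next lemma bounds this excess. It is related to the slow variation of normalizing constants under strong mixing; see Dehling, Denker and Philipp (1986).

\begin{lemma}
Let $\gamma>1$ and $K<\infty$. Let $\{\xi_i\}$ be a centered stationary real sequence with strong mixing coefficients at most $\alpha_n$, where $\alpha_n\le K(\log(n+2))^{-\gamma}$. Suppose that $W_n=n^{-1/2}\sum_{i\le n}\xi_i$ satisfies $\EE|W_n|^q\le K$ for all $n$. Then, for $b\ge b_0$,
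\[
\EE W_b^2\le4\limsup_{n\to\infty}\EE W_n^2+C\Big\{\alpha_{\lfloor\sqrt b\rfloor}^{1/\gamma_q}+(\log b)^{-2}\Big\},
\]
where $b_0$ and $C$ depend only on $q$, $\gamma$ and $K$.
\end{lemma}
\begin{proof}
Subtracting an independent copy of the sequence doubles all variances and at most doubles the mixing coefficients (Bradley, 2007, Theorem 6.2). After changing $K$, we may therefore assume that each $W_n$ is symmetric. Write $\EE W_b^2=2\sigma^2$, and note that $\sigma\le C$. We may also assume that
\begin{equation}\label{large}
\sigma^2\ge(\log b)^{-2},\qquad\alpha_{\lfloor\sqrt b\rfloor}\le c_0\sigma^{2\gamma_q},
\end{equation}
with a small constant $c_0$ chosen below, since otherwise the claim is immediate.

Let $v(n,t)=\min\{\sigma^2,\EE(W_n^2\wedge t^2)\}$. We claim that for $n\ge4$, $\lambda\ge1$ and any integer $M\ge t^2/\sigma^2$,
\begin{equation}\label{step}
v(Mn,\lambda\sigma)\ge v(n,t)-C\sigma^2\Big\{e^{-\lambda/2}+M\lambda^2\alpha_{\lfloor\sqrt n\rfloor}+\frac{\lambda\sqrt M}{\sigma n^{1/4}}\Big\}.
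\end{equation}
Put $\varphi(x)=x^2\wedge\lambda^2\sigma^2$. Let $\zeta_1,\dots,\zeta_M$ be independent copies of $W_n/\sqrt M$, and set $S=\sum\zeta_l$ and $R^2=\sum\zeta_l^2$. Since $M\sigma^2\ge t^2$, there is $u\in[0,1]$ such that $R_1^2=u\sum(\zeta_l^2\wedge\sigma^2)$ has mean $v(n,t)$. Let $S_1=(R_1/R)S$, with $S_1=0$ if $R=0$. Then $|S_1|\le|S|$.

Given the $|\zeta_l|$, the variable $S_1$ is a Rademacher sum with variance $R_1^2$. Hence $\EE S_1^2=v(n,t)$. Since $e^{x/2}\le1+x$ on $[0,1]$, we also have
\[
\EE e^{\pm S_1/\sigma}\le\EE e^{R_1^2/(2\sigma^2)}\le e^{v(n,t)/\sigma^2}\le e .
\]
It follows that $\EE\varphi(S)\ge\EE\varphi(S_1)\ge v(n,t)-C\sigma^2e^{-\lambda/2}$.

Both $W_{Mn}$ and $S$ are normalized sums of $M$ blocks of length $n$. Delete the last $\lfloor\sqrt n\rfloor$ terms of each block in both. This changes either sum by at most $C\sqrt Mn^{-1/4}$ in $L_1$, and $\varphi$ is $2\lambda\sigma$-Lipschitz. After the deletion the two characteristic functions differ by at most $16M\alpha_{\lfloor\sqrt n\rfloor}$, by repeated use of the covariance inequality for bounded variables. The function $(1-x^2)_+$ has an integrable Fourier transform. So the two expectations of $\varphi$ then differ by at most $C\lambda^2\sigma^2M\alpha_{\lfloor\sqrt n\rfloor}$. This proves (\ref{step}).

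Now take $n_0=b$ and $t_0=(K/\sigma^2)^{1/(q-2)}$. Then $\EE(W_b^2\wedge t_0^2)\ge2\sigma^2-Kt_0^{2-q}=\sigma^2$, so $v(n_0,t_0)=\sigma^2$. For $i\ge0$ set
\[
M_i=\lceil t_i^2/\sigma^2\rceil+1,\quad n_{i+1}=M_in_i,\quad\lambda_i=\lambda_0+4\log(i+1),\quad t_{i+1}=\lambda_i\sigma .
\]
Note that $n_i\ge2^ib$ and $M_0\le C\sigma^{-2\gamma_q}$. Apply (\ref{step}) to $(n_i,t_i,M_i,\lambda_i)$ for each $i$, and add up the losses.

Choose $\lambda_0$ so that the exponential terms cost at most $\sigma^2/8$ in total. By (\ref{large}), the mixing term for $i=0$ costs at most $Cc_0\lambda_0^2\sigma^2$, and we choose $c_0$ to make this at most $\sigma^2/8$. The other terms cost at most
\[
C\sigma^2\Big\{\sum_{i\ge1}\frac{\log^4(i+2)}{(i+\log b)^\gamma}+\frac{(\log b)^C}{b^{1/4}}\Big\}.
\]
As $\gamma>1$, this is below $\sigma^2/4$ for $b\ge b_0$. Thus $\EE W_{n_i}^2\ge\sigma^2/2=\EE W_b^2/4$ for all $i$.
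\end{proof}

We also need to bound polynomially many empirical variances at once. With logarithmic rates a union bound is too crude, and $\alpha$-mixing offers no coupling that is free of the dimension. Maximal inequalities such as that of Dedecker, Kroll, Merlev\`ede and Wendler (2026) assume geometric rates. The next lemma assumes no decay beyond the first lag. Its proof uses the inequality
\begin{equation}\label{hilbert}
|\EE\langle\Xi,\Xi'\rangle-\langle\EE\Xi,\EE\Xi'\rangle|\le10\,K^2\,\alpha(\sigma(\Xi),\sigma(\Xi'))
\end{equation}
for random elements of norm at most $K$ in a separable Hilbert space (Dehling and Philipp, 1982). This follows from the scalar case and Grothendieck's inequality.

\begin{lemma}
Let $\{V_i\}$ be a stationary sequence of random vectors in $[0,1]^N$, and let $\mu>0$. Suppose that every coordinate of $V_1$ has mean at most $\mu$, and that the strong mixing coefficient of $\{V_i\}$ at lag one is at most $\mu$. If $T$ is a positive integer with $\log N\le\kappa T$, then
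\[
\EE\Big\|2^{-T}\sum_{i=1}^{2^T}V_i\Big\|\le C_\kappa\,\mu+2e^{-T/72},
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}
\begin{proof}
Let $p=\max(4,50\kappa)$ and $\lambda=6\cdot4^p\mu$. We may assume $\lambda<1$ and $T\ge16$. For every integer $j$ put $r_j=N^{1/p}(3/4)^j$. For $v\in[0,1]^N$ define
\[
x_j(v)=\min\{x\ge\lambda:\ \|(v-x)_+\|_p\le r_j\},
\]
where $\|\cdot\|_p$ is the $\ell^p$ norm and operations act coordinatewise. The numbers $x_j(v)$ lie in $[\lambda,1]$, are nondecreasing in $j$, and equal $\lambda$ for $j\le0$. Put
\[
y_j(v)=(v-x_j(v))_+,\quad\Delta_j(v)=x_{j+3}(v)-x_j(v),\quad\Xi_j(v)=\Delta_j(v)^{1/2}\,\{y_j(v)/r_j\}^{p/2}.
\]
Then $\|\Xi_j(v)\|_2^2\le\Delta_j(v)$ and $\sum_j\Delta_j(v)\le3$. We claim that
\begin{equation}\label{mid}
x_{j+1}\Big(\frac{v+v'}2\Big)\le\frac{x_j(v)+x_j(v')}2+4^p\langle\Xi_j(v),\Xi_j(v')\rangle .
\end{equation}
Write $y=y_j(v)$ and $y'=y_j(v')$. If $\|y\wedge y'\|_p\le r_j/4$, then
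\[
\|y+y'\|_p\le\|y\vee y'\|_p+\|y\wedge y'\|_p\le(2^{1/p}+1/4)r_j\le2r_{j+1}.
\]
By convexity of the positive part, (\ref{mid}) then holds without its last term.

Otherwise $\sum_f\{y(f)y'(f)\}^{p/2}\ge(r_j/4)^p$. By symmetry assume $\Delta_j(v')\le\Delta_j(v)$, so that the last term of (\ref{mid}) is at least $\Delta_j(v')$. We have $\|y_j(v)+y_{j+3}(v')\|_p\le r_j+r_{j+3}\le2r_{j+1}$. So the left side of (\ref{mid}) is at most $\{x_j(v)+x_{j+3}(v')\}/2$, and (\ref{mid}) follows again.

Let $M_l$ be the average of the first $2^l$ vectors and $M_l'$ that of the next $2^l$. Define
\[
a(l,j)=\EE x_j(M_l)-\lambda,\qquad
e(l,j)=\big|\EE\langle\Xi_j(M_l),\Xi_j(M_l')\rangle-\|\EE\Xi_j(M_l)\|_2^2\big| .
\]
Apply (\ref{hilbert}) to $(\pm\Xi_j(M_l))_j$ and $(\Xi_j(M_l'))_j$, with suitable deterministic signs. This gives
\begin{equation}\label{err}
\sum_je(l,j)\le30\mu\qquad\text{for every }l .
\end{equation}
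A coordinate of $\Xi_j(M_l)$ vanishes unless the same coordinate of $M_l$ exceeds $\lambda$. That event has probability at most $\mu/\lambda$. By the Cauchy--Schwarz inequality in each coordinate,
\[
\|\EE\Xi_j(M_l)\|_2^2\le\frac\mu\lambda\,\EE\Delta_j(M_l)=\frac{a(l,j+3)-a(l,j)}{6\cdot4^p}.
\]
Taking expectations in (\ref{mid}) and shifting $j$, we find
\[
a(l+1,j)\le\tfrac56\,a(l,j-1)+\tfrac16\,a(l,j+2)+4^pe(l,j-1).
\]
Let $R_i$ be a random walk from zero whose steps are $-1$ and $2$, with probabilities $5/6$ and $1/6$. Since $a(0,j)\le1\{j>0\}$, iteration gives
\[
a(T,j)\le\PP\{j+R_T>0\}+4^p\sum_{i=0}^{T-1}\EE\,e(T-1-i,\,j-1+R_i).
\]
The steps have mean $-1/2$. For $j\le T/4$, the first term is therefore at most $e^{-T/72}$, by Hoeffding's inequality. By (\ref{err}), the second term sums over all $j$ to at most $30\cdot4^pT\mu$. The interval $[T/8,T/4]$ contains at least $T/16$ integers, so one of them satisfies
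\[
a(T,j)\le e^{-T/72}+480\cdot4^p\mu .
\]
For this $j$ we have $r_j\le e^{T/50}(3/4)^{T/8}\le e^{-T/72}$. The lemma follows from $\|M_T\|\le x_j(M_T)+r_j$.
\end{proof}

\subsection*{Proof of Theorem 2.}

We treat both assertions together. Put
\[
\mu=\alpha_{\lfloor\sqrt b\rfloor}+(\log b)^{-2\gamma_q},\qquad\delta=\mu^{1/\gamma_q},\qquad\tau=\mu^{-1/q},
\]
so that $\tau^2\mu=\tau^{2-q}=\delta$. In the first case $\delta\log b\to0$. In the second, $\delta\log b=O((\log b)^{1-\gamma/\gamma_q})$.

Let $\omega(y,\eta)$ be the supremum of $|y(I)|$ over intervals $I$ with $P(I)\le\eta$. By A1, $\EE\omega(\ZZ,\eta)\to0$ as $\eta\to0$, and $\omega(\GG_n,b^{-6})=o_P(1)$.

Let $t_i=\inf\{t:F(t)\ge ib^{-6}\}$ for $0<i<b^6$. Call {\em cells} the open intervals into which these points divide $\RR$. Each cell has probability at most $b^{-6}$. Let $\mathcal H$ consist of $\emptyset$, $\RR$ and the half-lines $(-\infty,t_i)$ and $(-\infty,t_i]$. Define
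\[
\mathcal I_\eta=\{1_H-1_{H'}:\ H,H'\in\mathcal H,\ |P(H)-P(H')|\le\eta\},\qquad\mathcal F=\mathcal I_1-\mathcal I_1 .
\]
Then $|\mathcal F|\le Cb^{24}$, and $|y(f)|\le4\|y\|$ for $f\in\mathcal F$.

\medskip\noindent{\em Step 1: bootstrap variances.}
Let $v(f)=\EE\GG_b(f)^2+\delta$. By A1 and A2, $\EE\GG_n(f)^2\to\EE\ZZ(f)^2$ for each fixed step function $f$. By A2, the constant $K$ in Lemma 7 can be chosen uniformly over $f\in\mathcal F$ and $b$. Hence
\begin{equation}\label{pop}
v(f)\le C\{\EE\ZZ(f)^2+\delta\},\qquad f\in\mathcal F .
\end{equation}
Define random vectors in $[0,1]^{\mathcal F}$ by
\[
V_i(f)=\frac\delta{v(f)}\cdot\frac{Y_i(f)^2}{16\tau^2}\,1\{\|Y_i\|\le\tau\}.
\]
Their coordinates have mean at most $\delta/\tau^2=\mu$. Along a progression of step $2b$, their mixing coefficient at lag one is at most $\alpha_b\le\mu$.

Take $T=\lfloor(\varepsilon/2)\log_2b\rfloor$. The set $\{1,\dots,n'\}$ splits into such progressions of length $2^T$, apart from fewer than $2b2^T\le Cn'b^{-\varepsilon/2}$ indices. Lemma 8, with $\kappa$ depending only on $\varepsilon$, gives
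\[
\EE\max_{f\in\mathcal F}\frac1{n'}\sum_{i\le n'}V_i(f)\le C\mu+Cb^{-c}\le C\mu .
\]
By A2, $\EE\|Y_i\|^21\{\|Y_i\|>\tau\}\le C\tau^{2-q}$. Since $v(f)\ge\delta$, we obtain
\[
\EE\max_{f\in\mathcal F}\frac{|Y(f)|_n^2}{v(f)}\le\frac{C\tau^2\mu}\delta+\frac{C\tau^{2-q}}\delta\le C .
\]
In view of (\ref{pop}), there are functions $\Gamma_n=O_P(1)$ of the data such that
\begin{equation}\label{dom}
\EE^*\widehat Z(f)^2\le\Gamma_n^2\{\EE\ZZ(f)^2+\delta\}\qquad\text{for all }f\in\mathcal F .
\end{equation}

\medskip\noindent{\em Step 2: oscillation on the grid.}
Fix $\eta\in(0,1]$. Let $g_f$, $f\in\mathcal I_\eta$, be independent standard normal variables, independent of $\ZZ$. Given the data, (\ref{dom}) shows that the increments of $\widehat Z$ on $\mathcal I_\eta$ are dominated in $L_2$ by those of $\Gamma_n\{\ZZ(f)+\sqrt\delta\,g_f\}$. The set $\mathcal I_\eta$ is symmetric. The Sudakov--Fernique inequality and Lemma 6(c) with $h_n(x)=x$ therefore give
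\begin{equation}\label{grid}
\EE^*\max_{f\in\mathcal I_\eta}|S^*(f)|\le\Gamma_n\big\{\EE\omega(\ZZ,\eta)+C\sqrt{\delta\log b}\big\}+o_P(1).
\end{equation}

\medskip\noindent{\em Step 3: oscillation inside the cells.}
Let $\Psi(y)$ be the supremum of $|y(E\cap(-\infty,t])|$ over all $t$ and all cells $E$. We claim that
\begin{equation}\label{cell}
\Psi(S^*)\le\max_{f\in\mathcal I_\eta}|S^*(f)|+o_P(1).
\end{equation}
It suffices to treat separately the indices $n$ with $k<b^5$ and those with $k\ge b^5$.

Suppose $k<b^5$. We have $S^*=\sqrt m(P_m^*-\bar P)$, where $P_m^*$ is the bootstrap empirical measure and $\bar P=\EE^*P_m^*$. Both measures are positive, so
\[
\Psi(S^*)\le\max_E|S^*(E)|+\sqrt m\max_E\bar P(E).
\]
Moreover, $\sqrt m(\bar P-P)=\sqrt k\,\bar Y$ and $m<b^6$. By Lemma 6(a), the last term is at most $b^{-3}+\omega(\GG_n,b^{-6})+o_P(1)=o_P(1)$. Since $1_E\in\mathcal I_\eta$ for large $n$, (\ref{cell}) follows.

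Suppose $k\ge b^5$, so that $n\ge b^6$. Write $S^*=b^{-1/2}\sum_{u=0}^{b-1}\nu_u$. Here $\nu_u$ is the empirical process of the $k$ variables $X_{I_l+u}$. Given the data, these are i.i.d., and their law $P_u$ is the empirical measure of $X_{1+u},\dots,X_{n'+u}$.

The number $K_E$ of these variables in a cell $E$ is binomial with parameters $k$ and $P_u(E)$. Given $K_E$, the Dvoretzky--Kiefer--Wolfowitz inequality applies within $E$. Thus
\begin{align*}
\EE^*\sup_t|\nu_u(E\cap(-\infty,t])|^4&\le Ck^{-2}\,\EE^*\{K_E^2+(K_E-kP_u(E))^4\}\\
&\le C\{P_u(E)^2+P_u(E)/k\}.
\end{align*}
By A2, $\EE\max_EP_u(E)\le b^{-6}+Cn^{-1/2}\le Cb^{-3}$. Summing over the cells gives $\EE\Psi(\nu_u)^4\le Cb^{-3}$. Hence $\EE\Psi(S^*)\le Cb^{1/2-3/4}\to0$, and (\ref{cell}) holds again.

\medskip\noindent{\em Step 4: conclusion.}
Approximate each half-line $(-\infty,t]$ by the largest member of $\mathcal H$ that it contains. By (\ref{cell}),
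\[
\|S^*\|\le2\max_{f\in\mathcal I_1}|S^*(f)|+o_P(1).
\]
Together with (\ref{grid}) for $\eta=1$ and Lemma 6(a), this proves the second assertion. In the same way,
\[
\sup_{|F(s)-F(t)|\le\eta/2}|S^*(s)-S^*(t)|\le3\max_{f\in\mathcal I_\eta}|S^*(f)|+o_P(1).
\]
If $\delta\log b\to0$, then (\ref{grid}) shows that the right side tends to zero in probability as first $n\to\infty$ and then $\eta\to0$. So $S^*$ is asymptotically equicontinuous for the totally bounded distance $|F(s)-F(t)|$. By Lemma 6(b) and the Cram\'er--Wold device, its conditional marginals converge in probability to those of $\ZZ$. Hence its conditional law converges in probability to that of $\ZZ$. By Lemma 6(a), the same holds for $\GG_n^*$.\ \rule{0.5em}{0.5em}

\appendix
\section{Appendix}

The following bound comes from Lindeberg's method applied to a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).\\

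\noindent{\bf Lemma A.}
{\em Let $2<s\le3$. Let $\xi_1,\dots,\xi_k$ be i.i.d.\ centered vectors in $\RR^d$, and let $g$ be a centered Gaussian vector with the same covariance. If the first three derivatives of $h$ are bounded by one, then for every $\lambda\ge1$,
\[
\Big|\EE h\Big(\Big\|\frac1{\sqrt k}\sum_l\xi_l\Big\|\Big)-\EE h(\|g\|)\Big|\le\frac{2\log(2d)}\lambda+C\lambda^{s-1}(\log2d)^{s/2}\,k^{1-s/2}\,\EE\|\xi_1\|^s .
\]}
\begin{proof}
The function $\Phi(x)=\lambda^{-1}\log\sum_r(e^{\lambda x_r}+e^{-\lambda x_r})$ is within $\lambda^{-1}\log(2d)$ of $\|x\|$. Its $i$th derivative in the direction $v$ is $\lambda^{i-1}$ times the $i$th cumulant of a variable bounded by $\|v\|$. So the second order Taylor remainder of $h\circ\Phi$ is at most
\[
C\min(\lambda\|v\|^2,\lambda^2\|v\|^3)\le C\lambda^{s-1}\|v\|^s .
\]
Replace the $\xi_l$ one at a time by independent copies of $g$. The terms of order one and two have equal expectations. It remains to note that $\EE\|g\|^s\le C(\log2d)^{s/2}\max_r(\EE g_r^2)^{s/2}\le C(\log2d)^{s/2}\EE\|\xi_1\|^s$.
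\end{proof}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Bradley, R.C. (2007). {\em Introduction to Strong Mixing Conditions}, Vol.~1. Kendrick Press.
\item B\"uhlmann, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. {\em Ann. Statist.} 22.
\item Chatterjee, S. (2005). A simple invariance theorem. Preprint.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Ann. Statist.} 41.
\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Dehling, H., Denker, M. and Philipp, W. (1986). Central limit theorems for mixing sequences of random variables under minimal conditions. {\em Ann. Probab.} 14.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. {\em Ann. Probab.} 10.
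\item Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. {\em Ann. Probab.} 18.
\item Giraudo, D. and Voln\'y, D. (2014). A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle. {\em Stochastic Process. Appl.} 124.
\item Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. {\em Ann. Probab.} 11.
\item K\"unsch, H.R. (1989). The jackknife and the bootstrap for general stationary observations. {\em Ann. Statist.} 17.
\item Lahiri, S.N. (1993). On the moving block bootstrap under long range dependence. {\em Statist. Probab. Lett.} 18.
\item Liu, R.Y. and Singh, K. (1992). Moving blocks jackknife and bootstrap capture weak dependence. In {\em Exploring the Limits of Bootstrap}. Wiley.
\item Naik-Nimbalkar, U.V. and Rajarshi, M.B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. {\em Ann. Statist.} 22.
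\item Peligrad, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. {\em Ann. Probab.} 26.
\item Politis, D.N., Romano, J.P. and Wolf, M. (1999). Weak convergence of dependent empirical measures with application to subsampling in function spaces. {\em J. Statist. Plann. Inference} 79.
\item Radulovi\'c, D. (1996a). The bootstrap of the mean for strong mixing sequences under minimal conditions. {\em Statist. Probab. Lett.} 28.
\item Radulovi\'c, D. (1996b). The bootstrap for empirical processes based on stationary observations. {\em Stochastic Process. Appl.} 65.
\item Radulovi\'c, D. (1998). The bootstrap of empirical processes for $\alpha$-mixing sequences. In {\em High Dimensional Probability}. Birkh\"auser.
\item Radulovi\'c, D. and Wegkamp, M. (2017). Weak convergence of stationary empirical processes. arXiv:1704.07873.
\item Tewes, J. (2016). Block bootstrap for the empirical process of long-range dependent data. arXiv:1601.01122.
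\item Tewes, J., Nordman, D.J. and Politis, D.N. (2017). Convolved subsampling estimation with applications to block bootstrap. arXiv:1706.07237.
\end{description}}

\end{document}
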